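\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,enumitem,geometry,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tx}{\tilde{x}}
\newcommand{\fs}{f^{\star}}
\newcommand{\Rs}{R^{\star}}
\newcommand{\bnu}{\bar{\nu}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\mar}{mar}
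\allowdisplaybreaks

\title{\textbf{The Simplest Fit Is the True Network:\\ Out-of-Distribution Generalization from Single-Attribute Clusters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks often predict correctly on combinations of attributes that never occur in training. Ge, Wang, Tang and Jin explain this by a \emph{simplicity hypothesis}: among the models that fit the source domain, the true one is the simplest, for example in weight norm. Their guarantees assume this hypothesis. We prove it for two-layer ReLU networks, on a source domain of the shape they study: $k+1$ arbitrarily small balls around $0,e_1,\dots,e_k\in\R^d$.

The ground truth has $m$ neurons and $D$ outputs. Its input weights have random signs and dominate its biases. On small balls it is affine, so the source contains none of its kinks and is compatible with every labeling of the unseen combinations. Nevertheless, for generic output weights, $k$ at least polylogarithmic, and $m\le k\min\{d,D\}/\mathrm{polylog}(dD)$, with high probability every minimum-norm fit, however wide, equals the ground truth on all of $\R^d$. This range is optimal up to logarithms, since no method recovers the ground truth once $m>(k+1)\min\{d+1,D\}$. Kernel methods fail already at $m=1$. Polynomially many noiseless samples suffice for exact recovery. With noise, the regularized maximum likelihood estimator has excess risk $\tilde O(1/n)$ on targets that avoid the kinks and $\tilde O(1/\sqrt n)$ on all targets with a finite second moment, independently of its width.
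\end{abstract}

\section{Introduction}

A model trained on examples in which at most one attribute is switched on can often handle examples in which many are. Conditional diffusion models do this in controlled experiments \citep{okawa2023}. The training loss cannot account for it, because a wide network can fit the same data and take any values on the unseen combinations.

\citet{ge2025} proposed that simplicity makes the choice. They trained two-layer ReLU networks on small clusters around $0,e_1,e_2,e_3$ and found that the network that extends correctly to the rest of the cube has a smaller sum of squared weights than networks built to extend incorrectly. They then postulated that the true model minimizes a simplicity measure $R$ among all minimizers of the source loss. From this postulate and a gap condition they derived out-of-distribution (OOD) rates for the regularized maximum likelihood estimator (MLE) in smooth parametric models.

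This leaves the main question open: \emph{when is the true network the simplest one that fits the source?} There is reason for doubt. A ReLU network is typically affine on a small cluster, so the source shows only a few affine maps. All of the nonlinearity, and hence every interaction between attributes, lies where there are no data.

We show that the hypothesis is true for networks with randomly signed weights, almost up to the width at which the source stops carrying enough information. The weight norm favors explaining different clusters with the same neurons, and this is enough to place every unseen kink exactly.

\paragraph{Our contributions.} The source consists of $k+1$ small balls in $\R^d$. The ground truth has $m$ neurons and $D$ outputs. The learner is a fully connected two-layer ReLU network of any width at least $m$, and $R$ is the sum of the squares of all its weights and biases.

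\begin{enumerate}
\item \textbf{A proof of the simplicity hypothesis.} For $m$ up to $k\min\{d,D\}/\mathrm{polylog}(dD)$, every simplest fit equals the ground truth everywhere, and every nearly simplest fit is close to it (Theorem~\ref{thm:simple}). For $k=d=D$, the $d+1$ source classes thus determine a network with nearly $d^2$ neurons, and with it all $2^d$ attribute combinations.

\item \textbf{Sample complexity with no assumed gap.} Polynomially many noiseless samples give exact recovery. With noise, the regularized MLE attains the rate $\tilde O(1/n)$ away from the kinks and $\tilde O(1/\sqrt n)$ in general (Theorem~\ref{thm:mle}).

\item \textbf{Matching limits.} No rule recovers the ground truth when $m>(k+1)\min\{d+1,D\}$. Rules that are linear in the labels have constant relative error for every $m$ (Theorem~\ref{thm:limits}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Compositional generalization}
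Most guarantees outside the training support build the compositional structure into the model, through additivity \citep{dong2023,lachapelle2023} or a known composition rule \citep{wiedemer2023}. Kernel models add up contributions of conjunctions seen in training \citep{lippl2024}, and networks in the kernel regime extrapolate linearly along rays \citep{xu2021}. Regularization has been shown to control behavior off the data in particular tasks, such as denoising orthogonal data \citep{zeno2025} and shortest paths \citep{nerem2025}. Our ground truth is not additive, and the architecture is given no information about it.

\paragraph{OOD generalization under covariate shift}
\citet{ge2024} analyze the MLE when the source loss has a unique minimizer. \citet{ge2025} allow many minimizers $\beta_0$. They require either a constant gap in $R$ or $\|\beta_0-\beta^\star\|\le(R(\beta_0)-R(\beta^\star))^\tau$ with $\tau\ge9$. Neither condition holds for ReLU networks: rescaling one neuron moves the parameter by order $t$ and changes $R$ by order $t^2$. We prove a gap inequality for functions instead of assuming one for parameters.

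\paragraph{Recovery by norm minimization}
Weight decay acts as an $\ell_1$ penalty on neurons \citep{neyshabur2015}. With vector outputs it leads to nuclear-norm problems indexed by activation patterns \citep{sahiner2021} and encourages neuron sharing \citep{shenouda2024}. Dual certificates have been used for orthogonal neurons with inputs uniform on the sphere \citep{akiyama2021} and for separated neurons with Gaussian inputs \citep{zhou2024}; see also \citet{delgrande2026}. \citet{wang2022} give deterministic recovery conditions and verify them on random data for one or two planted neurons. In these random designs the inputs cover every kink, so the population loss already determines the function. In our setting it does not.

Our proof leads to a problem resembling overcomplete tensor decomposition. For random tensors, \citet{kivva2020} construct certificates, with an efficient algorithm, up to rank $d^{3/2}/\mathrm{polylog}(d)$. Here one factor is the sign pattern of another, and we need to reach $d^2/\mathrm{polylog}(d)$. We adapt the golfing scheme of \citet{gross2011}, which \citet{ling2017} used for demixing. The division into near and far neurons comes from super-resolution \citep{candes2013}. The bound for linear rules is a dimension argument of a familiar kind \citep{kamath2020}.

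\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma(t)=\max\{t,0\}$, and $\tx=(x,1)$. Inputs lie in $\R^d$, outputs lie in $\R^D$, and $L:=\log(dD)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $d$ exceeds an absolute constant.

A network of width $M$ and its simplicity measure are
\[
f_\beta(x)=\alpha_0+\sum_{l=1}^M\alpha_l\,\sigma(\ip{\omega_l}{\tx}),
\qquad
R(\beta)=\|\alpha_0\|^2+\sum_{l=1}^M\big(\|\alpha_l\|^2+\|\omega_l\|^2\big),
\]
with $\alpha_l\in\R^D$ and $\omega_l\in\R^{d+1}$. The ground truth is
\[
\fs(x)=\sum_{j=1}^m\mu_j\,a_j\,\sigma(\ip{v_j}{\tx}),
\qquad \mu_j>0,\quad v_j=(w_j,b_j),\quad \|a_j\|=\|v_j\|=1 .
\]
Its \emph{kinks} are the hyperplanes $\ip{v_j}{\tx}=0$. Taking $\alpha_j=\sqrt{\mu_j}a_j$ and $\omega_j=\sqrt{\mu_j}v_j$ represents $\fs$ with simplicity $\Rs:=2\sum_j\mu_j$.

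Fix $1\le k\le d$ and $0<r<1/2$. Let $e_0=0$, and let $B_i$ be the closed ball of radius $r$ around $e_i$. The source distribution is uniform on $\cX_S=B_0\cup\dots\cup B_k$. In both domains $y\mid x\sim N(\fs(x),\varsigma^2I_D)$, where $\varsigma\ge0$. Given $n$ i.i.d.\ source samples, the regularized MLE is any
\[
\hat\beta_\lambda\in\arg\min_\beta\ \frac1{2n}\sum_{t=1}^n\|y_t-f_\beta(x_t)\|^2+\lambda R(\beta),
\]
where the minimum is over networks of a given width $M\ge m$. The excess risk on a target distribution $P_T$ is $\mathcal E(\beta)=\frac12\|f_\beta-\fs\|_T^2$, where $\|h\|_T^2=\E_T\|h(x)\|^2$.

\section{Observations on the Source Domain}\label{sec:obs}

\subsection{Fitting the source says nothing about the target}

For $t\in\{0,1\}^d$, the neuron $\sigma(\ip{2t-\mathbf 1}{x}-\|t\|_1+\frac12)$ equals $\frac12$ at $t$. It vanishes within distance $1/(2\sqrt d)$ of every other vertex of the cube. So when $r\le1/(2\sqrt d)$, adding such neurons to $\fs$ produces any labeling of the $2^d-k-1$ unseen vertices without changing the function on $\cX_S$.

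\subsection{What the source reveals}

Suppose no kink meets $\cX_S$, and put
\[
X_j=a_jv_j^\top,\qquad s_{ji}=\sgn\ip{v_j}{\tilde e_i}.
\]
On $B_i$ the ground truth is the affine map with coefficient matrix $\frac12\sum_j(1+s_{ji})\mu_jX_j$. The learner sees these $k+1$ matrices and nothing else. It knows neither the rank-one terms nor the signs that mix them.

A neuron is charged once in $R$, however many clusters it helps to explain. To show that the true neurons are the cheapest explanation, we construct matrices $Y_1,\dots,Y_k$ with sum zero such that
\[
\sum_is_{ji}\ip{Y_i}{X_j}=1\ \text{ for all }j,
\qquad
\sum_i|\ip{Y_i}{av^\top}|\le1\ \text{ for all unit vectors }a,v.
\]
The absolute values account for every activation pattern that a competing neuron could have.

Golfing builds such a certificate by correcting a residual with successive batches of independent measurements. It needs two changes here. First, the measurements depend on the unknowns, since $s_{ji}$ is determined by $v_j$. We therefore split the clusters into two groups, and each group ignores the input coordinates that define it. Second, the two conditions force $s_{ji}\ip{Y_i}{X_j}\ge0$ for \emph{every} $i$, which a pure correction step would violate. We therefore take half steps, so that every batch carries a positive multiple of the $X_j$ that dominates its correction.

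\section{Main Results}\label{sec:results}

Section~\ref{sec:form} states the assumptions. Section~\ref{sec:simple} establishes the simplicity hypothesis, Section~\ref{sec:mle} treats finite samples, and Section~\ref{sec:limits} gives lower bounds.

\subsection{Problem formulation}\label{sec:form}

\begin{assumption}\label{as:A}
The ground truth satisfies the following.
\begin{enumerate}[label=\theassumption.\arabic*,leftmargin=*,itemsep=1pt]
\item\label{as:signs} (Random signs) The $\mu_j$, $a_j$, $b_j$ and the magnitudes $|w_{jt}|$ are fixed. The $md$ signs of the $w_{jt}$ are independent and uniform.
\item\label{as:spread} (Spread weights) $\|v_j\|_\infty\le(\log d)/\sqrt d$ for every $j$.
\item\label{as:bias} (Weights dominate biases) $\gamma:=\min_{j\le m,\,1\le i\le k}\min\{|b_j|,\ |w_{ji}|-|b_j|\}>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:B}
(Enough clusters) $k\ge\nu L^{30}$, where $\nu:=\big\|\sum_ja_ja_j^\top\big\|+m/d$.
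\end{assumption}

Only the signs are random, and the sizes $\mu_j$ are unrestricted. By conditioning, the results apply to independent symmetric input weights whenever \ref{as:spread} and \ref{as:bias} hold. For example, before normalization one may take $|w_{jt}|\in[1,2]$ and $|b_j|\in[\frac14,\frac34]$, which gives $\gamma\ge c/\sqrt d$. Standard Gaussian weights with biases $\pm d^{-4}$ also qualify with probability $1-O(1/d)$ when $m\le d^2$.

Assumption~\ref{as:bias} says that one attribute on its own can switch a neuron on or off. It gives $s_{ji}=\sgn(w_{ji})$ for $1\le i\le k$, and $|\ip{v_j}{\tilde e_i}|\ge\gamma$ for $0\le i\le k$. In particular no kink meets the source when $r<\gamma$.

For independent uniform directions $a_j$, standard random matrix bounds give $\nu\le C(L+m/\min\{d,D\})$ with high probability. Assumption~\ref{as:B} then holds if
\[
k\ge L^{32}\qquad\text{and}\qquad m\le k\min\{d,D\}/L^{31}.
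\]

Our error bounds at a point $x$ depend on its margin $\mar(x):=\min_j|\ip{v_j}{\tx}|/\|\tx\|$ through
\[
\Phi_x(\epsilon):=\|\tx\|\Big(\epsilon+\min\Big\{\sqrt{\Rs\epsilon},\ \frac{\epsilon}{\mar(x)}\Big\}\Big).
\]
When $\mar(x)=0$ the minimum is taken to be its first entry.

\subsection{The simplicity hypothesis}\label{sec:simple}

\begin{theorem}\label{thm:simple}
Under Assumptions~\ref{as:A} and~\ref{as:B}, the following holds on an event of probability at least $1-d^{-10}$ over the signs. For every radius $r$ and every network $\beta$ of any width with $f_\beta=\fs$ on $\cX_S$, we have $R(\beta)\ge\Rs$ and
\[
\|f_\beta(x)-\fs(x)\|\le\Phi_x\Big(\frac{d^2}{\gamma^2}\big(R(\beta)-\Rs\big)\Big)\qquad\text{for all }x\in\R^d .
\]
In particular, every simplest network that fits the source equals $\fs$ on all of $\R^d$.
\end{theorem}

\begin{itemize}
\item \textbf{The source can be arbitrarily small.} The bound does not depend on $r$, and it holds for any source domain containing neighborhoods of $e_0,\dots,e_k$. If $m\le d\le D$ and the $a_j$ are uniformly random, polylogarithmically many clusters suffice.

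\item \textbf{Wrong extrapolation costs norm.} The theorem bounds the error on unseen classes by the excess norm. This is the relation that \citet{ge2025} observed experimentally. The square root in $\Phi_x$ is necessary. When $r<\gamma$, split neuron $j$ into two halves with input weights $v_j\pm tv'$, where $v'\perp v_j$. For small $t$ the function is unchanged on the source, $R$ grows by order $t^2$, and the function changes by order $t$ on the kink.
\end{itemize}

\subsection{The regularized MLE}\label{sec:mle}

\begin{theorem}\label{thm:mle}
Fix a ground truth in the event of Theorem~\ref{thm:simple}. Let $r\le\gamma^2/d^4$ and $n/\log n\ge d^{11}/\gamma^4$. With probability at least $1-n^{-10}$ over the sample, the following hold for all widths $M\ge m$.
\begin{enumerate}[label=(\alph*)]
\item If $\varsigma=0$, every network that minimizes $R$ among those interpolating the sample equals $\fs$ on $\R^d$.
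\item If $\lambda>0$ and $\lambda\ge\varsigma d^2\gamma^{-2}\sqrt{D\log n/n}$, then
\[
\|f_{\hat\beta_\lambda}(x)-\fs(x)\|\le\Phi_x(\epsilon_\lambda)\quad\text{for all }x\in\R^d,
\qquad \epsilon_\lambda:=\frac{\lambda d^8}{r^2\gamma^2}.
\]
\end{enumerate}
\end{theorem}

The smallest admissible $\lambda$ gives $\epsilon_\lambda=\tilde O(n^{-1/2})$, with a factor polynomial in $d,D,\varsigma,1/r,1/\gamma$. Part (b) then yields, for all targets at once,
\begin{align*}
\mathcal E(\hat\beta_\lambda)&\le(\epsilon_\lambda^2+\Rs\epsilon_\lambda)\,\E_T\|\tx\|^2=\tilde O(n^{-1/2}),\\
\mathcal E(\hat\beta_\lambda)&\le2\gamma_T^{-2}\epsilon_\lambda^2\,\E_T\|\tx\|^2=\tilde O(n^{-1})
\qquad\text{if }\mar(x)\ge\gamma_T\text{ on the target.}
\end{align*}
The second rate is the one that \citet{ge2025} obtain under a constant simplicity gap. Here it holds although the gap is zero, the source and target may have disjoint supports, and $M$ may exceed $n$. The sample size in (a) does not depend on $r$.

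\subsection{Limits of all methods}\label{sec:limits}

A \emph{rule} maps the restriction of $\fs$ to $\cX_S$ to a function $\hat f$ on $\R^d$. It thus has unlimited noiseless source data. We assume that the events and risks below are measurable. Kernel regression with any fixed kernel, including a neural tangent kernel, is a linear rule.

\begin{theorem}\label{thm:limits}
\begin{enumerate}[label=(\alph*)]
\item Let $m>(k+1)\min\{d+1,D\}$. Suppose $(\mu_ja_j,v_j)_{j\le m}$ has a density on $(\R^D\times\mathbb S^d)^m$ and the kinks almost surely miss $\cX_S$. Then every rule has $\mathbb P(\hat f=\fs)=0$.
\item Let the $v_j$ satisfy Assumption~\ref{as:A} with $r<\gamma$. Let the $\mu_ja_j$ be i.i.d.\ $N(0,I_D)$, independent of the signs, and let $P_T$ be uniform on $\{0,1\}^d$. Then $\E\|\fs\|_T^2\le mD$, and
\[
\E\|\hat f-\fs\|_T^2\ge c\,mD
\]
for every linear rule when $m\ge1$, and for every rule when $Ckd\le m\le d^3$.
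\end{enumerate}
\end{theorem}

The largest width that can be recovered from this source is therefore $k\min\{d,D\}$ up to logarithms, and the simplest fit attains it. Above the threshold in (a), the ground truth is almost surely not the unique simplest fit, whatever measure of simplicity is used. Below it, part (b) shows that the choice of measure matters, since a kernel norm fails for a single neuron.

\section{Conclusion}

For two-layer ReLU networks with randomly signed weights, the simplicity hypothesis of \citet{ge2025} follows from the structure of the model. Weight decay turns a few local affine maps into the whole network, and no other principle can do so for substantially wider networks.

\paragraph{Discussion on scope}
The results concern global minimizers and do not show that gradient descent finds them. The powers of $L$ and $d$ are not optimized, and the guarantees are meaningful only in high dimension. They do not cover the particular experiment of \citet{ge2025}, whose target is the identity map on $\R^3$. Some condition like \ref{as:bias} is needed, since a neuron that is inactive on every cluster leaves no trace in the data. We do not know whether it suffices for each neuron to be active and inactive on a constant fraction of the clusters. Deeper networks also remain open.

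\begin{thebibliography}{99}\small
\bibitem[Akiyama and Suzuki(2021)]{akiyama2021} S.~Akiyama and T.~Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. \emph{ICML}, 2021.
\bibitem[Boucheron et~al.(2013)]{blm2013} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Cand\`es and Fernandez-Granda(2013)]{candes2013} E.~Cand\`es and C.~Fernandez-Granda. Super-resolution from noisy data. \emph{J. Fourier Anal. Appl.}, 2013.
\bibitem[Chen et~al.(2012)]{chen2012} R.~Chen, A.~Gittens, and J.~Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Inf. Inference}, 2012.
\bibitem[Del~Grande et~al.(2026)]{delgrande2026} L.~Del~Grande, C.~Brune, and M.~Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
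\bibitem[Dong and Ma(2023)]{dong2023} K.~Dong and T.~Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. \emph{ICLR}, 2023.
\bibitem[Ge et~al.(2024)]{ge2024} J.~Ge, S.~Tang, J.~Fan, C.~Ma, and C.~Jin. Maximum likelihood estimation is all you need for well-specified covariate shift. \emph{ICLR}, 2024.
\bibitem[Ge et~al.(2025)]{ge2025} J.~Ge, A.~Wang, S.~Tang, and C.~Jin. Principled out-of-distribution generalization via simplicity. arXiv:2505.22622, 2025.
\bibitem[Gross(2011)]{gross2011} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem[Kamath et~al.(2020)]{kamath2020} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. \emph{COLT}, 2020.
\bibitem[Kivva and Potechin(2020)]{kivva2020} B.~Kivva and A.~Potechin. Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416, 2020.
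\bibitem[Lachapelle et~al.(2023)]{lachapelle2023} S.~Lachapelle, D.~Mahajan, I.~Mitliagkas, and S.~Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. \emph{NeurIPS}, 2023.
\bibitem[Ledoux and Talagrand(1991)]{lt1991} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Ling and Strohmer(2017)]{ling2017} S.~Ling and T.~Strohmer. Blind deconvolution meets blind demixing: algorithms and performance bounds. \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem[Lippl and Stachenfeld(2024)]{lippl2024} S.~Lippl and K.~Stachenfeld. When does compositional structure yield compositional generalization? A kernel theory. arXiv:2405.16391, 2024.
\bibitem[Nerem et~al.(2025)]{nerem2025} R.~Nerem, S.~Chen, S.~Dasgupta, and Y.~Wang. Graph neural networks extrapolate out-of-distribution for shortest paths. Preprint, 2025.
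\bibitem[Neyshabur et~al.(2015)]{neyshabur2015} B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem[Okawa et~al.(2023)]{okawa2023} M.~Okawa, E.~S. Lubana, R.~Dick, and H.~Tanaka. Compositional abilities emerge multiplicatively: exploring diffusion models on a synthetic task. \emph{NeurIPS}, 2023.
\bibitem[Sahiner et~al.(2021)]{sahiner2021} A.~Sahiner, T.~Ergen, J.~Pauly, and M.~Pilanci. Vector-output ReLU neural network problems are copositive programs. \emph{ICLR}, 2021.
\bibitem[Shenouda et~al.(2024)]{shenouda2024} J.~Shenouda, R.~Parhi, K.~Lee, and R.~Nowak. Variation spaces for multi-output neural networks. \emph{JMLR}, 2024.
\bibitem[Tropp(2012)]{tropp2012} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
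\bibitem[Wang et~al.(2022)]{wang2022} Y.~Wang, Y.~Hua, E.~Cand\`es, and M.~Pilanci. Overparameterized ReLU neural networks learn the simplest models: neural isometry and exact recovery. arXiv:2209.15265, 2022.
\bibitem[Wiedemer et~al.(2023)]{wiedemer2023} T.~Wiedemer, P.~Mayilvahanan, M.~Bethge, and W.~Brendel. Compositional generalization from first principles. \emph{NeurIPS}, 2023.
\bibitem[Xu et~al.(2021)]{xu2021} K.~Xu, M.~Zhang, J.~Li, S.~Du, K.~Kawarabayashi, and S.~Jegelka. How neural networks extrapolate: from feedforward to graph neural networks. \emph{ICLR}, 2021.
\bibitem[Zeno et~al.(2025)]{zeno2025} C.~Zeno, H.~Manor, G.~Ongie, N.~Weinberger, T.~Michaeli, and D.~Soudry. When diffusion models memorize: inductive biases in probability flow of minimum-norm shallow neural nets. arXiv:2506.19031, 2025.
\bibitem[Zhou and Ge(2024)]{zhou2024} M.~Zhou and R.~Ge. How does gradient descent learn features: a local analysis for regularized two-layer neural networks. arXiv:2406.01766, 2024.
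\end{thebibliography}

\newpage
\appendix
\section{Proofs for Section~\ref{sec:results}}

Section~\ref{app:cert} constructs the certificate. Section~\ref{app:main} derives Theorems~\ref{thm:simple} and~\ref{thm:mle} from it, and Section~\ref{app:limits} proves Theorem~\ref{thm:limits}. Assumption~\ref{as:B} implies $d\ge L^{30}$ and $m\le d^2/L^{30}$. Since $d$ is large, so is $L$, and we use these facts to absorb constants.

Let $p=\lceil40L\rceil$ and write $|\zeta|_p=(\E|\zeta|^p)^{1/p}$. By Markov's inequality, $|\zeta|\le e|\zeta|_p$ except with probability $d^{-40}$. The maximum of at most $e^{10L}$ variables has $L^p$ norm at most twice the largest of their $L^p$ norms. The letters $\xi_1,\xi_2,\dots$ denote independent uniform signs. We use three standard results.

\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item\label{T1} Let $S_t$ be independent random matrices with at most $e^{10L}$ rows and columns, and let $v^2=\max\{\|\sum_t\E S_tS_t^\top\|,\|\sum_t\E S_t^\top S_t\|\}$. Then
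\[
\Big|\,\big\|\textstyle\sum_t(S_t-\E S_t)\big\|\,\Big|_p\le C\sqrt L\,v+CL\,\big|\max_t\|S_t\|\big|_p .
\]
This is \citet[Theorem~A.1]{chen2012} after symmetrization and dilation. If $S_t=\xi_tM_t$ with fixed $M_t$, the second term can be dropped \citep[Theorem~1.5]{tropp2012}. All matrices below meet the size condition.

\item\label{T2} Let $g_t(\theta)$, $\theta\in\Theta$, be independent processes and let $\psi_t$ be $1$-Lipschitz with $\psi_t(0)=0$. Symmetrization and contraction \citep[Theorem~4.12]{lt1991} give
\[
\Big|\sup_\theta\big|\textstyle\sum_t\big(\psi_t(g_t(\theta))-\E\psi_t(g_t(\theta))\big)\big|\Big|_p\le4\,\Big|\sup_\theta\big|\sum_t\xi_tg_t(\theta)\big|\Big|_p .
\]
The same holds for first moments, and $\psi_t$ may be random if the pairs $(g_t,\psi_t)$ are independent.

\item\label{T3} A convex $1$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ \citep[Theorem~6.10]{blm2013}.
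\end{enumerate}

\subsection{Construction of the certificate}\label{app:cert}

For unit vectors $a,u$, let $T(a,u)=\{a\omega^\top+\alpha u^\top:\omega\in\R^{d+1},\alpha\in\R^D\}$. The orthogonal projection onto this space is
\[
PG=Guu^\top+aa^\top G(I-uu^\top),\qquad\text{so that}\quad(PG)u=Gu,\quad(PG)^\top a=G^\top a .
\]
An \emph{atom} is a matrix $X=av^\top$ with $\|a\|=\|v\|=1$. Put $\delta(X)=1-\max_j|\ip X{X_j}|$. Let $j$ attain the maximum, and write $|\ip a{a_j}|=\cos\phi$ and $|\ip v{v_j}|=\cos\psi$ with $\phi,\psi\in[0,\pi/2]$. The component $X^\perp$ of $X$ orthogonal to $T(a_j,v_j)$ has rank at most one, and
\begin{equation}\label{eq:normal}
\|X^\perp\|_F=\sin\phi\sin\psi\le1-\cos\phi\cos\psi=\delta(X).
\end{equation}

\begin{proposition}\label{prop:cert}
Under Assumptions~\ref{as:A} and~\ref{as:B}, with probability at least $1-d^{-10}$ there are $Y_1,\dots,Y_k\in\R^{D\times(d+1)}$ such that:
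\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\sum_iY_i=0$ and $\sum_i\|Y_i\|_F\le d^2$;
\item $\sum_is_{ji}\ip{Y_i}{X_j}=1$ for every $j$;
\item $F(X):=\sum_i|\ip{Y_i}X|\le1-\delta(X)/L^2$ for every atom $X$.
\end{enumerate}
On the same event, for all $Z_j\in T(a_j,v_j)$ and every matrix $Z_0$,
\begin{equation}\label{eq:inj}
\sum_{j=1}^m\|Z_j\|_F^2\le4\max_{1\le i\le k}\Big\|Z_0+\sum_{j=1}^ms_{ji}Z_j\Big\|_F^2 .
\end{equation}
\end{proposition}

We first fix notation. Set
\[
q=\lfloor k/L^{12}\rfloor,\quad J=\lceil6L\rceil,\quad\bnu=L^3\nu,\quad\rho=\bnu/q\le2L^{-15},\quad\eta=L^{-5}.
\]
Choose disjoint \emph{batches} $I_{g,h}\subset\{1,\dots,k\}$ of size $q$, for $g\in\{1,2\}$ and $1\le h\le J$. Let $H_g=\bigcup_hI_{g,h}$, and let $\Pi_g$ be the projection of $\R^{d+1}$ that sets the coordinates in $H_g$ to zero. Define
\[
\Lambda_g=I+\Pi_g-\Pi_{3-g},\qquad u_j^g=\frac{\Pi_gv_j}{\|\Pi_gv_j\|},\qquad W_j^{g,0}=X_j\Lambda_g\in T(a_j,u_j^g).
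\]
Then $\Lambda_1+\Lambda_2=2I$ and $\Lambda_g$ vanishes on $H_g$. So $u_j^g$ and $W_j^{g,0}$ do not depend on the signs in $H_g$. By \ref{as:spread},
\begin{equation}\label{eq:smallH}
\sum_{t\in H_1\cup H_2}v_{jt}^2\le2JqL^2/d\le14L^{-9}.
\end{equation}
For a family $\bW=(W_j)_{j\le m}$ of matrices, define the norms
\[
N(\bW)=\sup_{\|Z\|_F=1}\Big(\sum_j\ip{W_j}Z^2\Big)^{1/2},\qquad
K(\bW)=\max\Big\{\Big\|\sum_jW_jW_j^\top\Big\|,\Big\|\sum_jW_j^\top W_j\Big\|\Big\}^{1/2}.
\]
Thus $N$ is the operator norm of the matrix with columns $\mathrm{vec}\,W_j$, and $N^2$ is the norm of the Gram matrix. Similarly, $K$ is the larger of the operator norms of the horizontal and vertical concatenations. Write $\bX=(X_j)_j$.

\begin{lemma}\label{lem:geom}
With probability at least $1-d^{-20}$, for $g=1,2$,
\[
\Big\|\sum_ja_ja_j^\top\Big\|+\Big\|\sum_ju_j^gu_j^{g\top}\Big\|\le\bnu,\qquad K(\bW^{g,0})\le\sqrt{\bnu},
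\]
\[
N(\bX)\le1+L^{-4},\qquad N(\bW^{g,0}-\bX)\le L^{-4}.
\]
\end{lemma}

\begin{proof}
Let $V$ have columns $v_j$. Its first $d$ rows have independent centered entries bounded by $L/\sqrt d$, and its last row has norm at most $L\sqrt{m/d}$. Hence $\|V\|^2\le CL^2(1+m/d)\le CL^2\nu$ except with probability $2e^{-d}$ \citep[Theorem~4.4.5]{vershynin2018}. Together with \eqref{eq:smallH} and $\|\Lambda_g\|\le2$, this gives the first two bounds.

The Gram matrices of $\bX$ and $\bW^{g,0}-\bX$ have entries $\ip{a_j}{a_l}\sum_{t\in H}v_{jt}v_{lt}$, where $H$ is the set of all coordinates or $H_1\cup H_2$, respectively. Their diagonal entries are $1$ and at most $14L^{-9}$, respectively. The off-diagonal part is $\sum_{t\in H}D_tOD_t$, where $O=(\ip{a_j}{a_l})_{j,l}-I$ and $D_t=\mathrm{diag}(v_{jt})_j$. We have $\|O\|\le\nu$ and $\sum_lO_{jl}^2\le\nu$, so each summand has norm at most $L^2\nu/d$. For $t\le d$ the summands are independent and centered, and $\E(D_tOD_t)^2$ is diagonal with entries $v_{jt}^2\sum_lO_{jl}^2v_{lt}^2\le L^4\nu/d^2$. By \ref{T1}, the off-diagonal part has norm at most $CL^{5/2}\sqrt{\nu/d}+CL^3\nu/d\le L^{-12}$ except with probability $d^{-40}$.
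\end{proof}

The next lemma describes a single batch, indexed by $i=1,\dots,q$. For a family $\bZ$, put
\[
G_i[\bZ]=\sum_js_{ji}Z_j,\qquad\bar G[\bZ]=\frac1q\sum_iG_i[\bZ],\qquad A_j[\bZ]=\frac1q\sum_is_{ji}\big(G_i[\bZ]-\bar G[\bZ]\big).
\]

\begin{lemma}\label{lem:batch}
Fix unit vectors $u_j$ with $\|\sum_ja_ja_j^\top\|+\|\sum_ju_ju_j^\top\|\le\bnu$, and let $P_j$ project onto $T(a_j,u_j)$. Fix $W_j\in T(a_j,u_j)$ with $N(\bW)\le2$ and $K(\bW)\le2\sqrt{\bnu}$. Let the $s_{ji}$ be independent uniform signs, and write $G_i,\bar G,A_j$ for the quantities above at $\bW$. With probability at least $1-d^{-20}$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item the family $E_j=P_jA_j-W_j$ has $N(\bE)\le\eta$ and $K(\bE)\le\eta\sqrt{\bnu}$;
\item $\|\bar G\|\le\eta$, and $\|A_j-W_j\|\le\eta$ for all $j$;
\item $\frac1q\sum_i|\ip{G_i}X|\le\E_\xi|\sum_j\xi_j\ip{W_j}X|+\eta$ for all atoms $X$;
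\item $\|\sum_i\theta_iG_i\|\le C_1\sqrt L(\sqrt{\bnu f}+f)$ for all $\theta\in\{0,\pm1\}^q$, where $f$ is the number of nonzero entries of $\theta$ and $C_1$ is an absolute constant;
\item $\frac1q\sum_i\|G_i[\bZ]-\bar G[\bZ]\|_F^2\ge\frac12\sum_j\|Z_j\|_F^2$ for all $Z_j\in T(a_j,u_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any matrix $G$ we have $\|P_jG\|_F^2\le\|G^\top a_j\|^2+\|Gu_j\|^2$. It follows that
\begin{equation}\label{eq:sumP}
\sum_jP_j\preceq\bnu I,\qquad\sum_l\|P_jW_l\|_F^2\le2K(\bW)^2\le8\bnu .
\end{equation}
Also $(P_jG)(P_jG)^\top\preceq Gu_ju_j^\top G^\top+\|G\|^2a_ja_j^\top$, with a symmetric bound for the transpose. Finally $\sum_j\ip{P_jG}Z^2\le2\|G\|^2\sum_j\|P_jZ\|_F^2$. Hence, whenever $|z_j|\le1$,
\begin{equation}\label{eq:det}
N\big((z_jP_jG)_j\big),\ K\big((z_jP_jG)_j\big)\le\sqrt{2\bnu}\,\|G\|.
\end{equation}
Put $\bar s_j=\frac1q\sum_is_{ji}$. By \ref{T1},
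\begin{equation}\label{eq:basic}
\big|\max_i\|G_i\|\big|_p\le C\sqrt{L\bnu},\qquad\big|\|\bar G\|\big|_p\le C\sqrt{L\rho},\qquad\big|\max_j|\bar s_j|\big|_p\le C\sqrt{L/q}.
\end{equation}
Note that $CL^{3/2}\sqrt\rho\le\eta$. Below, $L^p$ bounds become probability bounds by Markov's inequality.

(a) The families $\bU^i=(s_{ji}P_jG_i)_j$ are i.i.d.\ with mean $\bW$, and
\[
\bE=\frac1q\sum_i(\bU^i-\E\bU^i)-(\bar s_jP_j\bar G)_j .
\]
By \eqref{eq:det} and \eqref{eq:basic}, both norms of the last term are at most $CL\rho$. The same bounds show that $\max_iN(\bU^i)$ and $\max_iK(\bU^i)$ have $L^p$ norm at most $C\sqrt L\,\bnu$.

For $K$, apply \ref{T1} to each concatenation with $v^2\le CqL\bnu^2$. This bounds the average by $CL^{3/2}\bnu/\sqrt q=CL^{3/2}\sqrt\rho\sqrt{\bnu}$.

For $N$ we need a sharper variance bound. Let $U$ have columns $\mathrm{vec}(s_{j1}P_jG_1)$. Then
\[
\E UU^\top=\sum_jP_j\Big(\sum_l\mathrm{vec}\,W_l\,(\mathrm{vec}\,W_l)^\top\Big)P_j\preceq4\bnu I .
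\]
The diagonal entries of $\E U^\top U$ are $\sum_l\|P_jW_l\|_F^2\le8\bnu$. For $j\ne l$, its $(j,l)$ entry is
\[
\ip{W_j}{W_l}+\ip{P_jW_l}{P_lW_j}.
\]
The first terms form a matrix of norm at most $4$. The second terms form a symmetric matrix whose absolute row sums are at most
\[
\Big(\sum_l\|P_jW_l\|_F^2\Big)^{1/2}\Big(\sum_l\|P_lW_j\|_F^2\Big)^{1/2}\le\sqrt{8\bnu}\cdot2\sqrt{\bnu},
\]
by \eqref{eq:sumP} and $\|W_j\|_F\le2$. So $v^2\le Cq\bnu$, and \ref{T1} bounds the average by $C\sqrt{L\rho}+CL^{3/2}\rho$.

(b) The first claim is in \eqref{eq:basic}. For the second, $A_j-W_j=\frac1q\sum_i\sum_{l\ne j}s_{ji}s_{li}W_l-\bar s_j\bar G$. For fixed $j$ the products $s_{ji}s_{li}$ are independent signs, so \ref{T1} gives the bound $C\sqrt{L\rho}$.

(c) By \ref{T2}, the largest deviation from the mean over all atoms has $L^p$ norm at most $4\big|\|\frac1q\sum_i\xi_iG_i\|\big|_p$. This matrix has the law of $\bar G$, so \eqref{eq:basic} applies.

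(d) For fixed $\theta$, the norm is a convex function of the signs with Lipschitz constant $N(\bW)\sqrt f\le2\sqrt f$. Its mean is at most $C\sqrt{L\bnu f}$ by \ref{T1}. Apply \ref{T3} with $t=C\sqrt{Lf}$, and take a union bound over $f\ge1$ and the at most $(2q)^f$ choices of $\theta$.

(e) View $\mathcal G_i:\bZ\mapsto G_i[\bZ]$ as a map on $\bigoplus_jT(a_j,u_j)$. Then $\E\mathcal G_i^*\mathcal G_i=I$ and $\mathcal G_i\mathcal G_i^*=\sum_jP_j\preceq\bnu I$. So $\E(\mathcal G_i^*\mathcal G_i)^2\preceq\bnu I$, and \ref{T1} gives $\|\frac1q\sum_i\mathcal G_i^*\mathcal G_i-I\|\le\frac14$. Moreover
\[
\|\bar G[\bZ]\|_F^2\le\bnu\sum_j\bar s_j^2\|Z_j\|_F^2\le CL\rho\sum_j\|Z_j\|_F^2 .
\]
The left side of (e) equals $\frac1q\sum_i\|G_i[\bZ]\|_F^2-\|\bar G[\bZ]\|_F^2$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:khin}
Let $\|z\|\le1$ and $\|z\|_\infty\le1-\delta$, with $\delta\in[0,1]$. Then $\E|\sum_j\xi_jz_j|\le1-c\delta^2$.
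\end{lemma}

\begin{proof}
We may assume $\delta<1$. Appending entries of size at most $1-\delta$ does not decrease the expectation, so we may also assume $\|z\|=1$. For $S=\sum_j\xi_jz_j$,
\[
2\delta\le2\Big(1-\sum_jz_j^4\Big)=\E(S^2-1)^2\le\big(\E(|S|-1)^2\big)^{1/2}\big(\E(|S|+1)^6\big)^{1/2}\le C(1-\E|S|)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
\textbf{Step 1: the iteration.}
Let $P_j^g$ project onto $T(a_j,u_j^g)$, and let $A_j^{g,h}[\cdot]$ be formed with the signs of batch $I_{g,h}$. For $h=1,\dots,J$ define
\begin{equation}\label{eq:iter}
W_j^{g,h}=2W_j^{g,h-1}-P_j^gA_j^{g,h}[\bW^{g,h-1}].
\end{equation}
Since $\Pi_gu_j^g=u_j^g$, the maps $P_j^g$ commute with right multiplication by $\Pi_g$. So every $W_j^{g,h}$ vanishes on the columns in $H_g$.

The family $\bW^{g,h-1}$ and the vectors $u_j^g$ are independent of the signs in $I_{g,h}$. Condition on all other signs. Then, except with probability $d^{-20}$, the conclusions of Lemma~\ref{lem:batch} hold for this batch whenever its hypotheses do. The numbers $\ip{W_l^{g,h-1}}{X_j}$ are also independent of the signs in $I_{g,h}$. For $i\in I_{g,h}$ write $G_i=G_i[\bW^{g,h-1}]$. Hoeffding's inequality gives, except with probability $d^{-20}$, for all $j$ and $i\in I_{g,h}$,
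\begin{equation}\label{eq:hoeff}
|\ip{G_i}{X_j}-s_{ji}|\le C\sqrt L\,\Big(\sum_l\big(\ip{W_l^{g,h-1}}{X_j}-\mathbf 1_{l=j}\big)^2\Big)^{1/2}.
\end{equation}
Intersect these events over all batches with the event of Lemma~\ref{lem:geom}. The intersection has probability at least $1-d^{-10}$, and the rest of the proof is deterministic.

Step \eqref{eq:iter} subtracts the family $\bE$ of Lemma~\ref{lem:batch}(a). By induction on $h$, the hypotheses of that lemma hold in every batch, and
\begin{equation}\label{eq:close}
N(\bW^{g,h}-\bX)\le L^{-4}+J\eta\le8L^{-4},\qquad K(\bW^{g,h})\le(1+J\eta)\sqrt{\bnu}.
\end{equation}
Since $\sum_{l\ne j}\ip{X_l}{X_j}^2\le N(\bX)^2-1\le3L^{-4}$, the right side of \eqref{eq:hoeff} is at most $CL^{-3/2}$. Therefore
\begin{equation}\label{eq:sign}
s_{ji}\ip{G_i}{X_j}\ge7/8 .
\end{equation}

\textbf{Step 2: definition of the $Y_i$.}
The map $\bZ\mapsto(P_j^gA_j^{g,1}[\bZ])_j$ on $\bigoplus_jT(a_j,u_j^g)$ is self-adjoint, and its quadratic form is the left side of Lemma~\ref{lem:batch}(e). Its inverse therefore has norm at most $2$. Let $\bZ^g$ solve
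\[
P_j^gA_j^{g,1}[\bZ^g]=2^{1-J}W_j^{g,J}\qquad(j\le m).
\]
By uniqueness, $Z_j^g\Pi_g=Z_j^g$. Also $\sum_j\|Z_j^g\|_F\le8m2^{-J}\le8d^{-2}$. For $i\in I_{g,h}$, with bars denoting averages over this batch, set
\[
\tilde G_i=G_i-\bar G+\mathbf 1_{h=1}\big(G_i[\bZ^g]-\bar G[\bZ^g]\big),\qquad Y_i=\frac{2^{-h-1}}q\,\tilde G_i .
\]
Set $Y_i=0$ for all other $i$. The weights $2^{-h-1}$ of the $2J$ batches sum to less than one. Each batch sums to zero, and $\|\tilde G_i\|_F\le4m+1\le d^2$. This proves (i). We also have $\|\tilde G_i-G_i\|\le2\eta$.

\textbf{Step 3: the value at the true neurons.}
Put
\[
S_j^g=\sum_{h=1}^J2^{-h}A_j^{g,h}[\bW^{g,h-1}]+\tfrac12A_j^{g,1}[\bZ^g],\qquad S_j=\sum_is_{ji}Y_i=\tfrac12(S_j^1+S_j^2).
\]
By \eqref{eq:iter}, the projection of the $h$-th summand is $2^{1-h}W_j^{g,h-1}-2^{-h}W_j^{g,h}$. The sum telescopes, and the choice of $\bZ^g$ gives $P_j^gS_j^g=X_j\Lambda_g$. Hence $(S_j^g)^\top a_j=\Lambda_gv_j$ and $S_j^gu_j^g=X_j\Lambda_gu_j^g$. Both $S_j^g$ and $X_j\Lambda_g$ vanish on the columns in $H_g$, so we may replace $u_j^g$ by $v_j$ in the last identity. Averaging over $g$ yields
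\[
S_j^\top a_j=v_j,\qquad S_jv_j=a_j .
\]
This proves (ii), and it shows that $S_j-X_j$ is orthogonal to $T(a_j,v_j)$. Lemma~\ref{lem:batch}(b), \eqref{eq:close} and the bound on $\bZ^g$ give $\|S_j-X_j\|\le1/4$.

\textbf{Step 4: atoms with $\delta:=\delta(X)\le1/(64C_1^2L)$.}
Since $F(-X)=F(X)$, we may assume $\ip X{X_j}=1-\delta$. By Step 3 and \eqref{eq:normal}, $\ip{S_j}X\le1-3\delta/4$. Writing $t_-=\max\{-t,0\}$, we have
\[
F(X)=\ip{S_j}X+2\sum_i\big(s_{ji}\ip{Y_i}X\big)_- .
\]
Fix a batch, and let $f$ be the number of its indices with $s_{ji}\ip{\tilde G_i}X<0$. By \eqref{eq:sign},
\[
s_{ji}\ip{\tilde G_i}X\ge\tfrac34+s_{ji}\ip{G_i}{X-X_j}.
\]
The matrix $X-X_j$ has rank at most two and Frobenius norm $\sqrt{2\delta}$, so its nuclear norm is at most $2\sqrt\delta$. Apply Lemma~\ref{lem:batch}(d) with $\theta_i=s_{ji}$ on those $f$ indices. The sum over the batch satisfies
\begin{align*}
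\sum_i\big(s_{ji}\ip{\tilde G_i}X\big)_-
&\le-\tfrac34f+2C_1\sqrt{\delta L}\,\big(\sqrt{\bnu f}+f\big)\\
&\le-\tfrac12f+2C_1\sqrt{\delta L\bnu f}\ \le\ 2C_1^2\delta L\bnu .
\end{align*}
Summing over the batches with their weights gives $F(X)\le1-3\delta/4+4C_1^2L\rho\,\delta\le1-\delta/2$.

\textbf{Step 5: atoms with $\delta>1/(64C_1^2L)$.}
Let $z_j=\ip{X_j}X$, so that $\|z\|\le1+L^{-4}$ and $\|z\|_\infty=1-\delta$. Use Lemma~\ref{lem:batch}(c) and \eqref{eq:close} in each batch, and then Lemma~\ref{lem:khin} for $z/(1+L^{-4})$. This gives
\[
F(X)\le\E\Big|\sum_j\xi_jz_j\Big|+8L^{-4}+3\eta\le1-c\delta^2+10L^{-4}\le1-\delta/L^2 .
\]
Steps 4 and 5 prove (iii).

\textbf{Step 6: proof of \eqref{eq:inj}.}
If $Z_j\in T(a_j,v_j)$, then $Z_j\Pi_g\in T(a_j,u_j^g)$. An average of squared distances to a point is smallest when that point is the mean. So Lemma~\ref{lem:batch}(e) gives
\[
\frac12\sum_j\|Z_j\Pi_g\|_F^2\le\frac1q\sum_{i\in I_{g,1}}\big\|(Z_0+G_i[\bZ])\Pi_g\big\|_F^2\le\max_i\|Z_0+G_i[\bZ]\|_F^2 .
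\]
Sum over $g$ and use $\Pi_1+\Pi_2\succeq I$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:simple} and~\ref{thm:mle}}\label{app:main}

We work on the event of Proposition~\ref{prop:cert} and assume $r\le\gamma^2/d^4$. The first task is to read an affine map off each cluster, including for networks whose own kinks cross it.

Let $Q_i$ be a probability measure on $B_i$. For a function $h$, let $M_i(h)$ be the matrix $A$ that minimizes $\E_{Q_i}\|h(x)-A\tx\|^2$. Call $Q_1,\dots,Q_k$ \emph{regular} if these minimizers are unique, so that each $M_i$ is linear and exact on affine maps, and if for every $i$:
\begin{enumerate}[label=(R\arabic*),leftmargin=*,itemsep=1pt]
\item\label{R1} $\|M_i(h)\|_F\le C\sqrt d\,r^{-1}\|h\|_{L^2(Q_i)}$ for all $h$;
\item\label{R2} for each unit $v\in\R^{d+1}$ there is $\theta\in[-1,1]$ with $\|M_i(|\ip v\tx|)-\theta v^\top\|\le\gamma^2/d^3$.
\end{enumerate}

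\begin{lemma}\label{lem:regular}
The uniform measures on the balls are regular. Suppose $n/\log n\ge d^{11}/\gamma^4$. Then, with probability at least $1-n^{-11}$, each ball receives at least $n/(4d)$ samples and the empirical measures on the balls are regular.
\end{lemma}

\begin{proof}
Write $x=e_i+rz$ and $\varphi=(\sqrt{d+2}\,z,1)$. Then $\|\varphi\|^2\le d+3$, and $\E\varphi\varphi^\top=I$ under the uniform measure. The least squares coefficient of $h$ in the basis $\varphi$ is $\E_{Q_i}[h\varphi^\top]\Sigma^{-1}$, where $\Sigma=\E_{Q_i}\varphi\varphi^\top$. Changing to the basis $\tx$ multiplies norms by at most $C\sqrt d/r$. Hence uniqueness and \ref{R1} hold whenever $\Sigma\succeq I/2$.

Let $v=(w,b)$. If $\ip v\tx$ has one sign on $B_i$, then \ref{R2} holds with no error. Otherwise $\ip v{\tilde e_i}=r\tau$ with $|\tau|\le1$, and $|\ip v\tx|=r\,g(z)$ with $g(z)=|\tau+\ip wz|\le2$.

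Under the uniform measure, rotation invariance shows that the fitted slope $(d+2)\E[g(z)z]$ equals $\theta w$ for some $\theta$. Since $|g(z)-g(0)|\le|\ip wz|$, we have $|\theta|\le1$. At $e_i$ the fitted value lies in $[0,2r]$, while $|\theta\ip v{\tilde e_i}|\le r$. So the intercept is within $3r$ of $\theta b$, and \ref{R2} holds with error $3r$.

For the sample, a Chernoff bound gives the counts $n_i\ge n/(4d)$. Condition on them. Hoeffding's inequality in the Frobenius norm gives $\|\Sigma-I\|\le Cd\sqrt{\log n/n_i}$. Each coordinate of $\varphi$ is bounded by $\sqrt{d+2}$. Applying \ref{T2} and the bounded differences inequality to each coordinate gives
\[
\sup_{|\tau|\le1,\ \|w\|\le1}\big\|\E_{Q_i}[g\varphi]-\E[g\varphi]\big\|\le Cd\sqrt{\log n/n_i}.
\]
For large $C$ these bounds hold for all $i$ with the stated probability. Since $\|\E[g\varphi]\|\le2$, the empirical and uniform values of $M_i(rg)$ differ by at most $Cd^2\sqrt{\log n/n}\le C\gamma^2d^{-7/2}$. This proves \ref{R2}.
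\end{proof}

Now take any network $\beta$. Ignore neurons with $\alpha_l=0$ or $\omega_l=0$. Let $\bar\alpha_l,\bar\omega_l$ be the normalized weights, and put
\[
\kappa_l=\|\alpha_l\|\|\omega_l\|,\qquad\delta_l=\delta(\bar\alpha_l\bar\omega_l^\top),\qquad\Gamma=\sum_l\kappa_l\delta_l .
\]
Then $\sum_l\kappa_l\le R(\beta)/2$. Call neuron $l$ \emph{near} if $\delta_l\le\delta_0:=\gamma^2/32$, and \emph{far} otherwise. Define
\[
h_{\rm far}(x)=\frac12\sum_{l\text{ far}}\kappa_l\bar\alpha_l|\ip{\bar\omega_l}\tx|,\qquad\text{and note that}\quad\sum_{l\text{ far}}\kappa_l\le\Gamma/\delta_0 .
\]

\begin{lemma}\label{lem:stab}
Let $Q_1,\dots,Q_k$ be regular and let $\varepsilon=\max_i\|M_i(f_\beta-\fs)\|_F$. Then
\begin{gather}
\Gamma/L^2\le R(\beta)-\Rs+4d^2\varepsilon,\label{eq:gap}\\
\frac{\|f_\beta(x)-\fs(x)\|}{\|\tx\|}\le Cd\Big(\varepsilon+\frac\Gamma{\gamma^2}\Big)+\min\Big\{\sqrt{R(\beta)\Gamma},\frac\Gamma{\mar(x)}\Big\}\qquad(x\in\R^d).\label{eq:point}
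\end{gather}
Moreover, $f_\beta-\fs-h_{\rm far}$ is affine on each of $B_0,\dots,B_k$.
\end{lemma}

\begin{proof}
For a near neuron $l$, let $j=j(l)$ attain the maximum in the definition of $\delta_l$, and let $\tau_l=\sgn\ip{\bar\omega_l}{v_j}$. Then
\begin{equation}\label{eq:near}
\|\tau_l\bar\omega_l-v_j\|\le\sqrt{2\delta_l}\le\gamma/4 .
\end{equation}
On $B_i$, the number $\tau_l\ip{\bar\omega_l}\tx$ is within $\sqrt2\gamma/4+r<\gamma$ of $\ip{v_j}{\tilde e_i}$. It therefore has the constant sign $s_{ji}$.

Define $\Psi(h)=2\sum_i\ip{Y_i}{M_i(h)}$. By Proposition~\ref{prop:cert}(i), $\Psi$ vanishes on affine maps. Since $\sigma(t)=(|t|+t)/2$,
\[
\Psi\big(\bar\alpha_l\sigma(\ip{\bar\omega_l}\tx)\big)=\sum_i\big\langle Y_i,\ \bar\alpha_lM_i(|\ip{\bar\omega_l}\tx|)\big\rangle .
\]
For a near neuron, $M_i$ returns $\pm\bar\omega_l^\top$ exactly, so this is at most $1-\delta_l/L^2$ by (iii). For a far neuron, \ref{R2} and (i) add at most $\gamma^2/d\le\delta_l/(2L^2)$. Hence $\Psi(f_\beta)\le R(\beta)/2-\Gamma/(2L^2)$. By (ii), $\Psi(\fs)=\Rs/2$. Since $|\Psi(f_\beta-\fs)|\le2d^2\varepsilon$, we obtain \eqref{eq:gap}.

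Next, for $1\le j\le m$, let
\[
\Delta_j=\frac12\Big(\sum_{l\text{ near},\ j(l)=j}\tau_l\kappa_l\bar\alpha_l\bar\omega_l^\top-\mu_jX_j\Big).
\]
Take $\sgn0=1$ and collect the affine terms in a matrix $\Delta_0$. For every $x$,
\begin{equation}\label{eq:decomp}
f_\beta(x)-\fs(x)=\Delta_0\tx+\sum_{j=1}^m\sgn(\ip{v_j}\tx)\,\Delta_j\tx+h_{\rm far}(x)+h_{\rm near}(x),
\end{equation}
where
\[
h_{\rm near}(x)=\sum_{l\text{ near}}\kappa_l\bar\alpha_l\big(\sgn(\ip{v_{j(l)}}\tx)\,\tau_l\ip{\bar\omega_l}\tx\big)_- .
\]
By the first paragraph, $h_{\rm near}$ vanishes on $\cX_S$. This proves the last claim of the lemma.

For real $t,t_0$,
\[
(\sgn(t_0)t)_-\le\max\{|t-t_0|-|t_0|,0\}\le\min\Big\{|t-t_0|,\frac{(t-t_0)^2}{4|t_0|}\Big\}.
\]
With \eqref{eq:near} and the Cauchy--Schwarz inequality, this bounds $\|h_{\rm near}(x)\|/\|\tx\|$ by the minimum in \eqref{eq:point}. Also $\|h_{\rm far}(x)\|\le\|\tx\|\Gamma/\delta_0$.

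It remains to bound the $\Delta_j$. Let $Z_j$ be the projection of $\Delta_j$ onto $T(a_j,v_j)$. By \eqref{eq:normal}, $\sum_{j\ge1}\|\Delta_j-Z_j\|_F\le\Gamma/2$. By \ref{R2}, $\|M_i(h_{\rm far})\|_F\le\Gamma/\delta_0$. Applying $M_i$ to \eqref{eq:decomp} thus gives
\[
\max_i\Big\|\Delta_0+\sum_js_{ji}Z_j\Big\|_F\le\varepsilon+2\Gamma/\delta_0 .
\]
Now \eqref{eq:inj} and $m\le d^2$ yield $\sum_{j=0}^m\|\Delta_j\|_F\le Cd(\varepsilon+\Gamma/\gamma^2)$. This proves \eqref{eq:point}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Shrinking the balls preserves the hypothesis, so we may assume $r\le\gamma^2/d^4$. Apply Lemma~\ref{lem:stab} with the uniform measures, for which $\varepsilon=0$. Write $\Delta=R(\beta)-\Rs$. By \eqref{eq:gap}, $0\le\Gamma\le L^2\Delta$. Hence $\sqrt{R(\beta)\Gamma}\le\sqrt{\Rs\Gamma}+L\Delta$. The bound follows from \eqref{eq:point} and $CL^2\le d$. Since the value $\Rs$ is attained, every simplest fit has $\Delta=0$.
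\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Use the empirical measures, on the event of Lemma~\ref{lem:regular}.

(a) A minimum-norm interpolant has $\varepsilon=0$ and $R(\beta)\le\Rs$. Then \eqref{eq:gap} gives $\Gamma=0$, and \eqref{eq:point} gives $f_\beta=\fs$.

(b) Write $\|h\|_n^2=\frac1n\sum_t\|h(x_t)\|^2$ and $\mathcal N(h)=\frac1n\sum_t\ip{y_t-\fs(x_t)}{h(x_t)}$. Let $\lambda_0=C\varsigma d\sqrt{D\log n/n}$. Given the inputs, with probability at least $1-n^{-11}$,
\begin{align*}
\mathcal N(h)&\le\lambda_0\|h\|_n&&\text{for all $h$ that are affine on each ball},\\
\mathcal N(a|\ip v\tx|)&\le\lambda_0&&\text{for all unit vectors $a,v$}.
\end{align*}
The first line bounds the projection of a Gaussian vector onto a space of dimension at most $D(d+1)^2$. The second concerns a Gaussian process on a product of two spheres, whose increments have standard deviation at most $C\varsigma n^{-1/2}(\|a-a'\|+\|v-v'\|)$. Dudley's bound and Gaussian concentration bound its supremum by $C\varsigma\sqrt{(d+D+\log n)/n}$.

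Let $\beta=\hat\beta_\lambda$ and $\chi=\|f_\beta-\fs\|_n$. The condition on $\lambda$ gives $\lambda_0\le C\lambda\gamma^2/d$. Compare the objective at $\beta$ with its value at the ground truth, and split off $h_{\rm far}$ as in Lemma~\ref{lem:stab}. This gives
\begin{equation}\label{eq:oracle}
\tfrac12\chi^2+\lambda(R(\beta)-\Rs)\le\mathcal N(f_\beta-\fs)\le\lambda_0\Big(\chi+\frac{C\Gamma}{\gamma^2}\Big)\le\frac{C\lambda}d(\chi+\Gamma).
\end{equation}
By \ref{R1} and $n_i\ge n/(4d)$, we have $\varepsilon\le Cd\chi/r$. Inserting \eqref{eq:gap} into \eqref{eq:oracle} gives
\[
\tfrac12\chi^2+\frac{\lambda\Gamma}{2L^2}\le\frac{C\lambda d^3}r\,\chi .
\]
Therefore
\[
\chi\le\frac{C\lambda d^3}r,\qquad\varepsilon\le\frac{C\lambda d^4}{r^2},\qquad\Gamma\le\frac{C\lambda L^2d^6}{r^2}.
\]
By \eqref{eq:oracle} again, $R(\beta)\le\Rs+\chi+\Gamma$, so $\sqrt{R(\beta)\Gamma}\le\sqrt{\Rs\Gamma}+\chi+\Gamma$. Substituting these bounds into \eqref{eq:point} completes the proof.
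\end{proof}

\subsection{Proofs of Theorem~\ref{thm:limits}}\label{app:limits}

\begin{proof}[Proof of part (a)]
The parameters whose kinks miss $\cX_S$ form an open subset of a manifold of dimension $m(d+D)$. On each connected component the signs $s_{ji}$ are constant. There, by Section~\ref{sec:obs}, the restriction of $\fs$ to $\cX_S$ is given by a real-analytic map $\Theta$ into a space of dimension
\[
(k+1)(d+1)D\le(k+1)\min\{d+1,D\}\,(d+D)<m(d+D).
\]
Off a closed null set, $\Theta$ has constant rank. So in suitable local coordinates it is a projection with fibers of positive dimension.

Discard also the null set on which some $\mu_ja_j$ or $w_j$ is zero or two kinks coincide. For the remaining parameters, the kinks make up the set where $\fs$ is not differentiable. Thus $\fs$ determines the $v_j$ up to order and sign, and the jumps of its Jacobian then determine the $\mu_ja_j$. A rule returns a single function on each fiber of $\Theta$, so it succeeds at only finitely many points of that fiber. By Fubini's theorem it succeeds on a null set.
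\end{proof}

For part (b), inner products and distances are those of $L^2(P_T)$.

\begin{lemma}\label{lem:dist}
Let $g(x)=\sigma(\ip v\tx)$, where the unit vector $v=(w,b)$ satisfies \ref{as:signs} and \ref{as:spread}. Let $a$ be an independent uniform unit vector in $\R^D$. If $\cL$ is a fixed space of $\R^D$-valued functions with $\dim\cL\le Dd^3$, then $\mathrm{dist}(ag,\cL)\ge c_0$ with probability at least $c_0$, for an absolute constant $c_0>0$.
\end{lemma}

\begin{proof}
Write $x=(\mathbf 1+z)/2$, with $z$ uniform on $\{\pm1\}^d$. Then $g=\frac12\sigma(\zeta+\theta)$, where $\zeta=\ip wz$ and $\theta=\sum_tw_t+2b$. Let
\[
\Xi(z)=\sum_{|I|=4}\ \prod_{t\in I}w_tz_t,\qquad\text{so that}\quad\|\Xi\|_T\le1 .
\]
Over the randomness of $a$ and the signs, the covariance of $a\Xi$ is diagonal in the Fourier--Walsh basis, with entries at most $(\log d)^8/(Dd^4)$. If $P_\cL$ is the projection onto $\cL$, it follows that $\E\|P_\cL(a\Xi)\|_T^2\le(\log d)^8/d$.

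As $d\to\infty$, \ref{as:spread} gives $\|w\|\to1$ and $\|w\|_\infty\to0$. So $\zeta$ tends in law to a standard normal variable $Z$, with uniformly bounded moments of each order. With $p_s=\sum_t(w_tz_t)^s$, Newton's identity gives
\[
24\,\Xi=p_1^4-6p_1^2p_2+3p_2^2+8p_1p_3-6p_4=\zeta^4-6\zeta^2+3+o(1)\quad\text{in }L^2 .
\]
Integrating by parts twice, we get, uniformly over the admissible $v$ with $|\theta|\le\frac12$,
\[
\ip g\Xi=\frac1{48}\E\big[\sigma(Z+\theta)(Z^4-6Z^2+3)\big]+o(1)=\frac{(\theta^2-1)e^{-\theta^2/2}}{48\sqrt{2\pi}}+o(1).
\]
By the central limit theorem for the signs, $|\theta|\le\frac12$ with probability at least $1/3$ for large $d$. On that event $|\ip g\Xi|\ge c$ and $\|g\|_T\le1$, so
\[
\mathrm{dist}(ag,\cL)\ge|\ip{ag-P_\cL(ag)}{a\Xi}|\ge c-\|P_\cL(a\Xi)\|_T .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
Write $g_j=\sigma(\ip{v_j}\tx)$. Averaging over the signs gives $\E\|g_j\|_T^2\le1$, and hence $\E\|\fs\|_T^2\le mD$. Put $n_0=(k+1)(d+1)\le d^3$. Since $r<\gamma$, each output coordinate of $\fs$ on $\cX_S$ lies in a fixed space of dimension $n_0$.

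A linear rule therefore returns an element of a fixed space $\cL$ with $\dim\cL\le Dn_0$. The vectors $\mu_ja_j$ are independent and centered, and $\mu_j$ is independent of $a_j$. So Lemma~\ref{lem:dist} gives
\[
\E\|\hat f-\fs\|_T^2\ge\E\,\mathrm{dist}(\fs,\cL)^2=\sum_j\E\mu_j^2\ \E\,\mathrm{dist}(a_jg_j,\cL)^2\ge c_0^3\,mD .
\]

For a general rule, reveal the $v_j$, which can only lower the best achievable risk. Each output coordinate of $\fs$ has a standard Gaussian coefficient vector in $\R^m$, and the source shows at most $n_0$ linear functionals of it. Its posterior covariance is thus a projection of rank at least $m-n_0$. Let $\Sigma$ be the Gram matrix of the $g_j$. The conditional risk is at least $D$ times the sum of all but the $n_0$ largest eigenvalues of $\Sigma$.

Let $\mathcal J$ be the set of $j$ for which $g_j$ has distance at least $c_0$ from the span of the other $g_l$. Since $m\le d^3$, Lemma~\ref{lem:dist} with $D=1$, applied conditionally on the other neurons, gives $\E|\mathcal J|\ge c_0m$. The inverse of the principal submatrix $\Sigma_{\mathcal J}$ has diagonal entries at most $c_0^{-2}$. So at least $|\mathcal J|/2$ eigenvalues of $\Sigma_{\mathcal J}$ are at least $c_0^2/2$, and by interlacing the same is true of $\Sigma$. The risk is therefore at least
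\[
\frac{c_0^2D}2\Big(\frac{c_0m}2-n_0\Big),
\]
which is at least $c\,mD$ when $m\ge Ckd$.
\end{proof}

\end{document}
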